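\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbf I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\OO}{\mathcal O}
\newcommand{\OL}{\mathcal O_L}
\newcommand{\hth}{\widehat\theta}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\title{A sharp convergence criterion and the optimal weights\\ of the hybrid stochastic Newton algorithm\\ for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hybrid stochastic Newton algorithm of Bercu, Fredes and Gbaguidi, whose Hessian estimate gives a weight $\alpha$ to the curvature and a weight $\beta>0$ to the squared gradient. Their almost sure convergence theorem requires bounded covariates. For covariates in $L\log L$, we replace boundedness by an integral test which allows an infinite variance. The test is necessary and sufficient when the direction of the covariate is independent of its norm. Next, for $\alpha+\beta=1$ and under a moment of order four, we prove that the algorithm differs from the maximum likelihood estimator by $(\beta-\alpha)\mu\log(n)/n$, for an explicit vector $\mu$, plus Gaussian fluctuations on the scale $\sqrt{\log n}/n$. We also obtain a law of the iterated logarithm and a central limit theorem for the cumulative excess risk. Finally, for bounded covariates, we compute the second term of the mean squared error and of the expected excess risk. For every nonzero parameter, this term is minimal if and only if $\alpha=\beta=1/2$.
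\end{abstract}

\noindent\textbf{MSC2020:} 62L20, 62J12, 62F12, 60F15, 60F05.\\
\textbf{Keywords:} stochastic Newton algorithm; logistic regression; heavy tails; almost sure convergence; second-order expansion.

\section{Introduction}

We are concerned with the stochastic optimization problem
\begin{equation}\tag{$\mathcal P$}\label{P}
\min_{h\in\R^d}G(h),\qquad G(h)=\E\big[\log(1+\exp(h^T\Phi))-Yh^T\Phi\big],
\end{equation}
which arises in logistic regression. One observes sequentially independent copies $(\Phi_n,Y_n)$ of a pair $(\Phi,Y)\in\R^d\times\{0,1\}$ such that
\[
\P(Y=1\mid\Phi)=\pi(\theta^T\Phi),\qquad \pi(x)=\frac{e^x}{1+e^x},
\]
and the unknown parameter $\theta$ solves \eqref{P}. When $\Phi$ is square integrable, the Hessian matrix $H=\nabla^2G(\theta)$ has the two expressions
\begin{equation}\label{fisher}
H=\E\big[\pi'(\theta^T\Phi)\Phi\Phi^T\big]=\E\big[(Y-\pi(\theta^T\Phi))^2\Phi\Phi^T\big].
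\end{equation}
The first one leads to the stochastic Newton algorithm \cite{BGP} and the second one to the online Newton step \cite{HAK}. Bercu, Fredes and Gbaguidi \cite{BFG} mixed the two estimates with weights $\alpha$ and $\beta>0$. For bounded $\Phi$, their main theorem is the almost sure convergence of this hybrid algorithm. They also give the rate $\log(n)/n$ for the squared error and, when $\alpha+\beta=1$, a central limit theorem and a quadratic strong law. This leaves two questions. For which covariates does the algorithm converge? And how should one split the weight between $\alpha$ and $\beta$, given that none of these limit theorems depends on the split?

Several works bear on the first question. Bercu, Godichon-Baggioni and Portier \cite{BGP} proved the convergence of a truncated stochastic Newton algorithm under a moment of order two, and its asymptotic normality under a moment of order four. Averaged versions are treated in \cite{BG}, and de Vilmarest and Wintenberger \cite{VW} obtained bounds with high probability for bounded covariates. Noise with infinite variance has been studied for first-order methods, for instance by Blanchet, Glynn and Yang \cite{BGY}, who consider logistic regression, and by Liu \cite{Liu} for AdaGrad. We are not aware of a necessary and sufficient tail condition for a stochastic Newton algorithm.

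As for the second question, the first-order equivalence between recursive and batch estimators is classical, see Sharia \cite{Sha}. Dippon \cite{Dip} gave higher order representations of the Robbins--Monro process. Godichon-Baggioni and Tarrago \cite{GT} proved non-asymptotic bounds for regularized stochastic Newton algorithms. The closest comparison with the maximum likelihood estimator that we know is due to Lee, Choi, Kim and Chae \cite{LCKC}. They study the stochastic Newton recursion after a batch warm start. In fixed dimension, their Bernstein--von Mises theorem amounts to an upper bound of order $\log^2(n)/n$ on the distance between the two estimators, with high probability.

Our contributions concern the algorithm of \cite{BFG}, with no modification and no warm start. First, we prove its almost sure convergence under an integral test which is weaker than square integrability, and we show that this test cannot be relaxed. Second, we identify its distance to the maximum likelihood estimator, with the exact constant and the limit law of the fluctuations. Third, we expand its bias and its risk. In particular, for $\alpha+\beta=1$ and bounded $\Phi$,
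\[
\E[G(\hth_n)]-G(\theta)=\frac{d}{2n}+\frac{(\beta-\alpha)^2\,\mu^TH\mu}{2}\,\frac{\log^2n}{n^2}+\OO\Big(\frac{\log n}{n^2}\Big),
\]
where $\mu\neq0$ as soon as $\theta\ne0$. Equal weights are thus asymptotically better than any other split, including the online Newton step.

Section \ref{sec:algo} recalls the algorithm and introduces our assumptions. The theorems are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Their proofs occupy the appendices.

\section{The hybrid stochastic Newton algorithm}\label{sec:algo}

Fix $\alpha\ge0$, $\beta>0$, a vector $\hth_0\in\R^d$ and a positive definite matrix $S_0$. The algorithm of \cite{BFG}, where $S_0=\I_d$, is defined for $n\ge1$ by
\begin{align}
a_n&=\pi'(\hth_{n-1}^T\Phi_n),\qquad b_n=\big(\pi(\hth_{n-1}^T\Phi_n)-Y_n\big)^2,\qquad c_n=\alpha a_n+\beta b_n,\nonumber\\
S_n&=S_{n-1}+c_n\Phi_n\Phi_n^T,\label{defS}\\
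\hth_n&=\hth_{n-1}-S_n^{-1}Z_n,\qquad Z_n=\big(\pi(\hth_{n-1}^T\Phi_n)-Y_n\big)\Phi_n.\label{defth}
\end{align}
No matrix has to be inverted, since the Sherman--Morrison formula gives
\begin{equation}\label{SM}
S_n^{-1}=S_{n-1}^{-1}-\frac{c_n}{1+g_n}S_{n-1}^{-1}\Phi_n\Phi_n^TS_{n-1}^{-1},\qquad
S_n^{-1}Z_n=\frac{S_{n-1}^{-1}Z_n}{1+g_n},
\end{equation}
with $g_n=c_n\Phi_n^TS_{n-1}^{-1}\Phi_n$. Let $\F_n$ be the $\sigma$-field generated by the first $n$ observations, and put
\[
\overline H_n=\frac1n\sum_{k=1}^na_k\Phi_k\Phi_k^T,\qquad
\overline\Sigma_n=\frac1n\sum_{k=1}^nb_k\Phi_k\Phi_k^T,\qquad
\overline S_n=\frac1nS_n .
\]

\begin{assumption}\label{A1}
We have $\P(v^T\Phi\ne0)>0$ for every $v\neq0$, and $\E[\|\Phi\|\log(1+\|\Phi\|)]<\infty$.
\end{assumption}

The first part says that $\theta$ is identifiable. The second part is slightly stronger than the integrability of $\Phi$, which is needed for $G$ to be finite everywhere. Under Assumption \ref{A1}, $H$ is positive definite whenever $\Phi$ is square integrable. Convergence will be governed by the test
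\begin{equation}\tag{$\mathcal T$}\label{test}
\int_1^\infty\frac{dx}{x\,\E[\|\Phi\|^2\wedge x]}=+\infty .
\end{equation}
It holds if $\Phi$ is square integrable and, more generally, if $\P(\|\Phi\|>t)=\OO(t^{-2})$.

The second-order results require a moment of order four and involve the following quantities:
\begin{align}
\mu&=H^{-1}\E\Big[\pi'(\theta^T\Phi)\Big(\pi(\theta^T\Phi)-\frac12\Big)(\Phi^TH^{-1}\Phi)\,\Phi\Big],\label{defmu}\\
K(v)&=\E\big[\pi''(\theta^T\Phi)(v^T\Phi)\Phi\Phi^T\big],\qquad v\in\R^d,\nonumber\\
A&=\big(Y-\pi(\theta^T\Phi)\big)\Big(\beta\big(1-2\pi(\theta^T\Phi)\big)\Phi\Phi^T-(\beta-\alpha)K(H^{-1}\Phi)\Big),\nonumber\\
\Gamma&=H^{-1}\E\big[AH^{-1}A\big]H^{-1}.\label{defGamma}
\end{align}
The vector $\mu/n$ is the population version of the classical first-order bias of the maximum likelihood estimator \cite{CM}. Since $x(\pi(x)-1/2)>0$ for $x\ne0$, we have $\theta^TH\mu>0$ for $\theta\neq0$. Hence
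\begin{equation}\label{munonzero}
\mu=0\quad\Longleftrightarrow\quad\theta=0 .
\end{equation}

\section{Main results}\label{sec:main}

We begin with the almost sure convergence.

\begin{theorem}\label{th1}
Let Assumption \ref{A1} hold, and let $\alpha\ge0$ and $\beta>0$.
\begin{enumerate}
\item[(i)] If \eqref{test} holds, then for every initial value,
\[
\lim_{n\to\infty}\hth_n=\theta\qquad\text{a.s.}
\]
If $\E\|\Phi\|^2<\infty$, then also $\overline H_n\to H$, $\overline\Sigma_n\to H$ and $\overline S_n\to(\alpha+\beta)H$ a.s.
\item[(ii)] Suppose that $d=1$, or that $\Phi=\rho V$ where $\rho\ge0$ and $V$ is a unit vector independent of $\rho$. If \eqref{test} fails, there are a unit vector $w$ and a constant $C$ such that, for every $t>0$, the algorithm started at $\hth_0=tw$ satisfies
\[
\P\big(\hth_n\text{ converges to a limit different from }\theta\big)\ge1-\frac Ct .
\]
\end{enumerate}
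For the distributions in (ii), the algorithm therefore converges almost surely to $\theta$ from every initial value if and only if \eqref{test} holds.
\end{theorem}
\begin{proof}See Appendix \ref{appA}.\end{proof}

Part (i) contains Theorem 3.1 of \cite{BFG}. By part (ii), within Assumption \ref{A1}, no weaker condition on the distribution of $\|\Phi\|$ would suffice. When \eqref{test} fails, large misclassified covariates inflate $S_n$ so quickly that the trajectory can have finite length. Our proof is independent of one step of \cite{BFG}, where cases are separated according to the sign of a variable which is not $\F_n$-measurable before conditioning on $\F_n$. We use instead a linear lower bound on $S_n$ which is valid wherever the iterates are.

From now on we take $\alpha+\beta=1$, as in the central limit theorem of \cite{BFG}. Let $\theta_n^*$ be the maximum likelihood estimator built on the first $n$ observations, defined arbitrarily when it does not exist.

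\begin{theorem}\label{th2}
Let Assumption \ref{A1} hold, with $\E\|\Phi\|^4<\infty$, $\alpha+\beta=1$ and $\beta>0$. Then
\begin{equation}\label{res2a}
n(\hth_n-\theta_n^*)=(\beta-\alpha)\mu\log n+o\big(\sqrt{\log n}\,\log\log n\big)\qquad\text{a.s.}
\end{equation}
and
\begin{equation}\label{res2b}
\frac{n(\hth_n-\theta_n^*)-(\beta-\alpha)\mu\log n}{\sqrt{\log n}}\ \law\ \mathcal N_d(0,\Gamma).
\end{equation}
Moreover, $\Gamma\ne0$ if $\theta\ne0$ and $\alpha>0$.
\end{theorem}
\begin{proof}See Appendix \ref{appB}.\end{proof}

For $\theta\neq0$, the distance between the two estimators is thus exactly of order $\log(n)/n$ if $\alpha\ne\beta$. If $\alpha=\beta$, it is exactly of order $\sqrt{\log n}/n$ in probability.

The role of equal weights has a simple explanation. Up to terms of second order, the conditional mean of $b_n$ is the curvature at the \emph{true} parameter, whereas $a_n$ is the curvature at the \emph{current} estimate. Their average is the trapezoidal rule for the mean curvature between these two points, and this mean curvature is what an exact Newton step would require.

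The same analysis sharpens the almost sure rates and the cumulative excess risk theorem of \cite{BFG}.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, we have $\sqrt n(\hth_n-\theta)\law\mathcal N_d(0,H^{-1})$ and, almost surely,
\begin{equation}\label{res3a}
\limsup_{n\to\infty}\frac{n(\hth_n-\theta)^TH(\hth_n-\theta)}{2\log\log n}=1,\qquad
\|\overline S_n-H\|^2=\OO\Big(\frac{\log\log n}{n}\Big).
\end{equation}
In addition, the centered cumulative excess risk
\[
\mathcal R_n=\sum_{k=1}^n\big(G(\hth_k)-G(\theta)\big)-\frac d2\log n
\]
satisfies $\mathcal R_n=o(\sqrt{\log n}\,\log\log n)$ a.s. and $\mathcal R_n/\sqrt{\log n}\law\mathcal N(0,d)$.
\end{theorem}
\begin{proof}See Appendix \ref{appC}.\end{proof}

Our last theorem deals with the mean squared error and the expected excess risk, which are the two criteria used in the simulations of \cite{BFG}. Almost sure results do not control them, because $G$ is not strongly convex and a rare excursion can take a very long time to return.

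\begin{theorem}\label{th4}
Let Assumption \ref{A1} hold, with $\Phi$ bounded, $\alpha+\beta=1$ and $\beta>0$. Then $\E\|\hth_n-\theta\|^p=\OO(n^{-p/2})$ for every $p\ge1$, and
\begin{align}
\E[\hth_n]-\theta&=(\beta-\alpha)\mu\,\frac{\log n}{n}+\OO\Big(\frac1n\Big),\label{res4a}\\
\E\big[(\hth_n-\theta)(\hth_n-\theta)^T\big]&=\frac{H^{-1}}n+(\beta-\alpha)^2\mu\mu^T\,\frac{\log^2n}{n^2}+\OO\Big(\frac{\log n}{n^2}\Big),\label{res4b}\\
\E[G(\hth_n)]-G(\theta)&=\frac d{2n}+\frac{(\beta-\alpha)^2\mu^TH\mu}2\,\frac{\log^2n}{n^2}+\OO\Big(\frac{\log n}{n^2}\Big).\label{res4c}
\end{align}
\end{theorem}
\begin{proof}See Appendix \ref{appD}.\end{proof}

Let $\theta\ne0$ and fix a split with $\alpha\ne\beta$. By \eqref{munonzero}, the algorithm with equal weights has a strictly smaller mean squared error and a strictly smaller expected excess risk for all large $n$, whatever the initial values of the two algorithms.

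\section{Examples}\label{sec:ex}

\subsection{Student covariates}
Let $\Phi$ have the spherical Student distribution on $\R^d$ with $\nu>1$ degrees of freedom. Its direction is independent of its norm, and $\P(\|\Phi\|>t)$ is of order $t^{-\nu}$. Hence $\E[\|\Phi\|^2\wedge x]$ is bounded for $\nu>2$, of order $\log x$ for $\nu=2$, and of order $x^{1-\nu/2}$ for $\nu<2$. By Theorem \ref{th1}, the algorithm is consistent from every initial value if and only if $\nu\ge2$. The variance is infinite in the critical case $\nu=2$.

\subsection{The model with an intercept only}
Let $d=1$, $\Phi=1$ and $p=\pi(\theta)$. Then $\theta_n^*$ is the logit of the empirical mean, and
\[
\mu=\frac{2p-1}{2p(1-p)},\qquad \Gamma=4\alpha^2\mu^2,\qquad \mu^TH\mu=\frac{(2p-1)^2}{4p(1-p)} .
\]
The estimate is biased towards zero if $\alpha>\beta$ and away from zero if $\alpha<\beta$. The cost of unequal weights in \eqref{res4c} is large when one of the two classes is rare.

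\section{Conclusion}
The convergence of the hybrid stochastic Newton algorithm is governed by the truncated second moment of the covariate, and its second-order accuracy by the difference $\beta-\alpha$. Equal weights remove the leading bias at no computational cost. Three limitations should be noted. We have not determined whether the logarithm in Assumption \ref{A1} can be removed. The necessity of \eqref{test} is proved only for the distributions of Theorem \ref{th1}(ii). Finally, our expansions hold for a fixed model as $n\to\infty$, so they do not rank the weights during the transient phase.

\appendix

\section{Proof of Theorem \ref{th1}}\label{appA}

We write $\delta_n=\hth_n-\theta$, and $C$ denotes a constant which may change from line to line. The function $G$ is convex and continuously differentiable, with
\[
\nabla G(h)=\E\big[(\pi(h^T\Phi)-\pi(\theta^T\Phi))\Phi\big],\qquad \E[Z_{n+1}\mid\F_n]=\nabla G(\hth_n).
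\]
Assumption \ref{A1} gives $(h-\theta)^T\nabla G(h)>0$ for $h\ne\theta$. So $\theta$ is the only zero of $\nabla G$ and the only minimizer of $G$, and the sublevel sets of $G$ are compact.

\subsection{Three lemmas}
Write $\Phi_n=\|\Phi_n\|V_n$ with $V_n$ a unit vector, and set for $s>0$
\[
B_n(s)=\E\Big[\big(1-e^{-sc_n\|\Phi_n\|^2}\big)V_nV_n^T\,\Big|\,\F_{n-1}\Big].
\]
We follow the method of Ahlswede and Winter \cite{AW}. We have $\exp(-sc_n\Phi_n\Phi_n^T)=\I_d-(1-e^{-sc_n\|\Phi_n\|^2})V_nV_n^T$. Thus the Golden--Thompson inequality $\Tr e^{X+X'}\le\Tr(e^Xe^{X'})$ for symmetric matrices yields
\begin{equation}\label{GT}
\E\big[\Tr e^{-sS_n}\mid\F_{n-1}\big]\le\big(1-\lambda_{\min}(B_n(s))\big)\Tr e^{-sS_{n-1}} .
\end{equation}

\begin{lemma}\label{lemS}
There is $\lambda>0$ such that $\P(\lambda_{\min}(S_n)\le\lambda n)\le de^{-\lambda n}$ for all $n$. In particular, almost surely, $\|S_n^{-1}\|\le1/(\lambda n)$ for $n$ large enough.
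\end{lemma}
\begin{proof}
Given $\F_{n-1}$ and $\Phi_n$, one of the two values of $Y_n$ makes $b_n\ge1/4$, and each value has probability at least $\pi(-|\theta^T\Phi_n|)$. Hence
\[
B_n(1)\succeq\E\Big[\pi(-|\theta^T\Phi_1|)\big(1-e^{-\beta\|\Phi_1\|^2/4}\big)V_1V_1^T\Big]\succeq2\lambda\I_d
\]
for some $\lambda>0$, by Assumption \ref{A1}. Then \eqref{GT} gives $\E\Tr e^{-S_n}\le de^{-2\lambda n}$. Markov's inequality and the Borel--Cantelli lemma conclude.
\end{proof}

The next lemma is the pathwise form of the trace argument of \cite{BFG}.

\begin{lemma}\label{lemdet}
There is a deterministic constant $C$ such that $\|\delta_n\|\le C\sqrt n$ for all $n\ge1$.
\end{lemma}
\begin{proof}
By \eqref{SM} and $\beta b_n\le c_n$,
\[
\beta\|\hth_n-\hth_{n-1}\|^2\le\frac{c_n}{1+g_n}\Phi_n^TS_{n-1}^{-2}\Phi_n=\Tr S_{n-1}^{-1}-\Tr S_n^{-1}.
\]
It remains to sum over $n$ and to use the Cauchy--Schwarz inequality.
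\end{proof}

The third lemma is a variant of the truncated mean tests of renewal theory, see Erickson \cite{Eri}. Put $\varphi(s)=\E[1-e^{-s\|\Phi\|^2}]$ and $\sigma_n=\sum_{k=1}^n\|\Phi_k\|^2$.

\begin{lemma}\label{lemtest}
Condition \eqref{test} is equivalent to $\int_0^1ds/\varphi(s)=\infty$. It implies that $\sum_n(1+\sigma_n)^{-1}=\infty$ a.s.
\end{lemma}
\begin{proof}
The ratio of $\varphi(s)$ to $s\,\E[\|\Phi\|^2\wedge s^{-1}]$ lies in $[1-e^{-1},1]$, so the change of variable $x=1/s$ gives the equivalence. Let $X_N=\sum_{n=0}^N(1+\sigma_n)^{-1}$. Under \eqref{test},
\[
\lim_{N\to\infty}\E X_N=\sum_{n\ge0}\int_0^\infty e^{-s}(1-\varphi(s))^n\,ds=\int_0^\infty\frac{e^{-s}}{\varphi(s)}\,ds=\infty .
\]
For $k\ge n$, we have $\sigma_k\ge\sigma_k-\sigma_n$, and this difference is independent of $\sigma_n$ and distributed as $\sigma_{k-n}$. Therefore $\E X_N^2\le2(\E X_N)^2$. The Paley--Zygmund inequality gives $\P(X_N\ge\E X_N/2)\ge1/8$. So the series diverges with probability at least $1/8$, and hence almost surely by the Hewitt--Savage zero-one law.
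\end{proof}

\subsection{Proof of (i)}
The first two derivatives of $x\mapsto\log(1+e^x)$ take values in $[0,1]$. With $\psi(t)=t\wedge t^2$, it follows that for all $h,v\in\R^d$,
\begin{equation}\label{breg}
G(h+v)\le G(h)+\nabla G(h)^Tv+\E\,\psi(\|v\|\|\Phi\|).
\end{equation}
Let $s_n=\|S_n^{-1}\|$. From \eqref{SM}, we have $\|\hth_{n+1}-\hth_n\|\le s_n\|\Phi_{n+1}\|$ and
\[
\|\hth_{n+1}-\hth_n+S_n^{-1}Z_{n+1}\|=\frac{g_{n+1}}{1+g_{n+1}}\|S_n^{-1}Z_{n+1}\|
\le s_n\|\Phi_{n+1}\|\big(1\wedge(\alpha+\beta)s_n\|\Phi_{n+1}\|^2\big).
\]
As $\|\nabla G\|\le\E\|\Phi\|$, inequality \eqref{breg} leads to
\begin{equation}\label{RS}
\E[G(\hth_{n+1})\mid\F_n]\le G(\hth_n)-\nabla G(\hth_n)^TS_n^{-1}\nabla G(\hth_n)+f(s_n),
\end{equation}
where $f$ is the finite nondecreasing function
\[
f(s)=\E\|\Phi\|\cdot\E\big[s\|\Phi\|\big(1\wedge(\alpha+\beta)s\|\Phi\|^2\big)\big]+\E\,\psi(s\|\Phi_1\|\|\Phi_2\|).
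\]
For every $y\ge0$, we have $\sum_{n\ge1}n^{-1}(1\wedge y/n)\le3+\log(1+y)$. Consequently,
\[
\sum_{n\ge1}f\Big(\frac1{\lambda n}\Big)\le C\,\E\big[\|\Phi\|\log(2+\|\Phi\|)\big]+C\,\E\big[\|\Phi_1\|\|\Phi_2\|\log(2+\|\Phi_1\|\|\Phi_2\|)\big],
\]
which is finite by Assumption \ref{A1} and independence. Lemma \ref{lemS} then shows that $\sum_nf(s_n)<\infty$ a.s.

By the Robbins--Siegmund theorem \cite{RS} applied to \eqref{RS}, $G(\hth_n)$ converges almost surely to a finite limit, and
\[
\sum_n\frac{\|\nabla G(\hth_n)\|^2}{\lambda_{\max}(S_n)}<\infty\qquad\text{a.s.}
\]
Since $\lambda_{\max}(S_n)\le C(1+\sigma_n)$, Lemma \ref{lemtest} forces $\liminf\|\nabla G(\hth_n)\|=0$. The sequence $(\hth_n)$ stays in a sublevel set of $G$, so it has a subsequence which converges to $\theta$. The limit of $G(\hth_n)$ is therefore $G(\theta)$, whence $\hth_n\to\theta$ a.s.

Assume now that $\E\|\Phi\|^2<\infty$. Replacing $\hth_{k-1}$ by $\theta$ changes $a_k$ and $b_k$ by at most $1\wedge\|\delta_{k-1}\|\|\Phi_k\|$. By the strong law of large numbers and \eqref{fisher}, for every $\varepsilon>0$, the upper limits of $\|\overline H_n-H\|$ and $\|\overline\Sigma_n-H\|$ are almost surely at most $\E[\|\Phi\|^2(1\wedge\varepsilon\|\Phi\|)]$. This bound vanishes as $\varepsilon\to0$. Finally, $\overline S_n=\alpha\overline H_n+\beta\overline\Sigma_n+S_0/n$. \qed

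\subsection{Proof of (ii)}
Choose a unit vector $w$ such that $\theta=-\|\theta\|w$. For $0<\eta<1$, let $\mathcal C_\eta$ be the set of unit vectors $v$ such that $\theta^Tv=0$ or $|w^Tv|\ge\eta$. These sets increase to the whole sphere as $\eta\downarrow0$. We can therefore fix $\eta$ and $\kappa>0$ such that, for all $s>0$,
\begin{equation}\label{kappa}
\E\Big[\big(1-e^{-s\|\Phi\|^2}\big)VV^T\ind_{\{V\in\mathcal C_\eta\}}\Big]\succeq\kappa\,\varphi(s)\,\I_d .
\end{equation}
Indeed, this is immediate for $d=1$, with $V$ the sign of $\Phi$. In the other case it follows from independence, because $\E[VV^T]$ is positive definite.

Let $\mathcal B$ be the closed ball with center $\hth_0=tw$ and radius $t\eta$. It does not contain $\theta$. Let $\tau$ be the first $n$ such that $\hth_n\notin\mathcal B$. For $h\in\mathcal B$ and $v\in\mathcal C_\eta$, we have $(h^Tv)(\theta^Tv)\le0$. Thus, if $\tau\ge n$ and $V_n\in\mathcal C_\eta$, there is a value of $Y_n$ of conditional probability at least $1/2$ for which $b_n\ge1/4$. Together with \eqref{kappa}, this gives
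\[
B_n(s)\succeq\frac\kappa2\,\varphi(\beta s/4)\,\I_d\qquad\text{on }\{\tau\ge n\}\in\F_{n-1}.
\]
Put $\lambda_0=\lambda_{\min}(S_0)$. By \eqref{GT} and induction,
\[
\E\big[\ind_{\{\tau\ge n\}}\Tr e^{-sS_n}\big]\le d\,e^{-s\lambda_0}\Big(1-\frac\kappa2\varphi(\beta s/4)\Big)^n .
\]
Summing over $n$ and integrating over $s$, we find
\[
\sum_{n\ge0}\E\big[\ind_{\{\tau\ge n\}}\Tr S_n^{-1}\big]\le\frac{2d}\kappa\int_0^\infty\frac{e^{-s\lambda_0}}{\varphi(\beta s/4)}\,ds=:L .
\]
The constant $L$ does not depend on $t$, and it is finite by Lemma \ref{lemtest} because \eqref{test} fails. Since $\|\hth_{n+1}-\hth_n\|\le\|\Phi_{n+1}\|\Tr S_n^{-1}$, we obtain
\[
\E\sum_{n<\tau}\|\hth_{n+1}-\hth_n\|\le L\,\E\|\Phi\| .
\]
With probability at least $1-L\,\E\|\Phi\|/(t\eta)$, this sum is less than $t\eta$. On that event $\tau=\infty$, and $(\hth_n)$ converges to a point of $\mathcal B$. \qed

\section{Proof of Theorem \ref{th2}}\label{appB}

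We use two standard facts on a square integrable vector martingale $(X_n)$, see \cite[Theorem 1.3.15 and Corollary 2.1.10]{Duf}. The first one is the strong law
\begin{equation}\label{SL}
\|X_n\|^2=\OO\big(1+\Tr\langle X\rangle_n\,\log^{3/2}(2+\Tr\langle X\rangle_n)\big)\qquad\text{a.s.}
\end{equation}
The second one is the central limit theorem: if $\langle X\rangle_n/\log n$ converges in probability to a deterministic matrix and the conditional Lindeberg condition holds, then $X_n/\sqrt{\log n}$ is asymptotically centered Gaussian with that covariance. All the martingales below are square integrable, by Lemma \ref{lemdet}.

\subsection{An exact recursion}
Replace $\Phi_n$, $\theta$, $\hth_n$ and $S_n$ by $H^{-1/2}\Phi_n$, $H^{1/2}\theta$, $H^{1/2}\hth_n$ and $H^{-1/2}S_nH^{-1/2}$. This preserves the model, the algorithm and the excess risk. It turns $\theta_n^*$, $\mu$ and $\Gamma$ into $H^{1/2}\theta_n^*$, $H^{1/2}\mu$ and $H^{1/2}\Gamma H^{1/2}$. \emph{In all that follows, we may and do assume that $H=\I_d$.}

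Put $\gamma=\beta-\alpha=1-2\alpha$. The map $(u,v)\mapsto K(u)v$ is bilinear and symmetric. Hence $K(u)v=\mathcal K(uv^T)$ for a linear map $\mathcal K$ from matrices to vectors. Since $\pi''=\pi'(1-2\pi)$, we have
\begin{equation}\label{KI}
\mathcal K(\I_d)=\E\big[\pi''(\theta^T\Phi)\|\Phi\|^2\Phi\big]=-2\mu .
\end{equation}
Let $x_n=\theta^T\Phi_n$, $e_n=Y_n-\pi(x_n)$, $u_n=\Phi_n^T\delta_{n-1}$, and
\[
\xi_n=e_n\Phi_n,\qquad M_n=\sum_{k=1}^n\xi_k,\qquad w_n=\frac{M_{n-1}}n,\qquad J_n=(1-2\pi(x_n))e_n\Phi_n\Phi_n^T .
\]
The pairs $(\xi_n,J_n)$ are independent, identically distributed and centered. They satisfy $\E[\xi_n\xi_n^T]=\I_d$ and, for $v\in\R^d$,
\begin{equation}\label{Jxi}
\E[J_nv\,\xi_n^T]=\E[(v^T\xi_n)J_n]=K(v).
\end{equation}

Set $U_n=S_n\delta_n$. By \eqref{defS} and \eqref{defth}, $U_n=U_{n-1}+c_nu_n\Phi_n-Z_n$, so that
\begin{equation}\label{U}
U_n=U_0+M_n+R_n,\qquad R_n=\sum_{k=1}^nr_k,\qquad r_k=\big(c_ku_k-\pi(x_k+u_k)+\pi(x_k)\big)\Phi_k .
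\end{equation}
With $t_k=c_k\Phi_k\Phi_k^T-\I_d$ and $T_n=S_n-n\I_d=S_0+\sum_{k=1}^nt_k$, we also have
\begin{equation}\label{ndelta}
n\delta_n=U_n-T_n\delta_n .
\end{equation}

We now expand $r_n$ and $t_n$. We have $c_n=c(u_n)$, where
\[
c(u)=\alpha\pi'(x_n+u)+\beta\big(\pi(x_n+u)-Y_n\big)^2 .
\]
This function and its first two derivatives are bounded by absolute constants. As $Y_n^2=Y_n$, we have $e_n^2=\pi'(x_n)+(1-2\pi(x_n))e_n$. Therefore
\[
c(0)=\pi'(x_n)+\beta(1-2\pi(x_n))e_n,\qquad c'(0)=\alpha\pi''(x_n)-2\beta\pi'(x_n)e_n .
\]
By Taylor's formula, for all real $u$,
\[
c(u)u-\pi(x_n+u)+\pi(x_n)-\beta(1-2\pi(x_n))e_nu=-\Big(\frac\gamma2\pi''(x_n)+2\beta\pi'(x_n)e_n\Big)u^2+\OO(|u|^3),
\]
and the left-hand side is also $\OO(|u|\wedge u^2)$. The matrices $t_n^0=c(0)\Phi_n\Phi_n^T-\I_d$ are independent, identically distributed and centered. Since $\E[e_n\mid\F_{n-1},\Phi_n]=0$, we obtain, with deterministic constants,
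\begin{align}
\|r_n-\beta J_n\delta_{n-1}\|&\le C\|\Phi_n\|^2\|\delta_{n-1}\|\big(1\wedge\|\Phi_n\|\|\delta_{n-1}\|\big),\label{r1}\\
\E[r_n\mid\F_{n-1}]&=-\frac\gamma2K(\delta_{n-1})\delta_{n-1}+\OO(\|\delta_{n-1}\|^3),\label{r2}\\
\|t_n-t_n^0\|&\le C\|\Phi_n\|^3\|\delta_{n-1}\|,\label{t1}\\
\E[t_n\mid\F_{n-1}]&=\alpha K(\delta_{n-1})+\OO(\|\delta_{n-1}\|^2).\label{t2}
\end{align}
In particular, \eqref{r1} implies
\begin{equation}\label{r0}
\|r_n\|\le C\|\Phi_n\|^2\|\delta_{n-1}\|,\qquad\|\E[r_n\mid\F_{n-1}]\|\le C_1\|\delta_{n-1}\|^2 .
\end{equation}
We denote by $\widetilde R_n=\sum_{k=1}^n(r_k-\E[r_k\mid\F_{k-1}])$ the martingale part of $R_n$.

\subsection{First-order rates}
Until the end of Appendix \ref{appC}, the symbols $\OO$ and $o$ hold almost surely. Put $\ell_n^2=(\log\log n)/n$ for $n\ge3$, and $\Lambda_n=1+\sum_{k=0}^{n-1}\|\delta_k\|^2$.

By \eqref{r0} and \eqref{SL}, $R_n=\OO(\Lambda_n)$. The Hartman--Wintner law of the iterated logarithm gives $M_n=\OO(n\ell_n)$. Then \eqref{U} and Lemma \ref{lemS} yield
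\[
\delta_n=\OO(\ell_n+\Lambda_n/n).
\]
Theorem \ref{th1} ensures that $\Lambda_n=o(n)$. Hence, for large $n$,
\[
\Lambda_{n+1}=\Lambda_n+\|\delta_n\|^2\le\Big(1+\frac1{4n}\Big)\Lambda_n+\OO(\ell_n^2).
\]
As $\sum n^{-1/4}\ell_n^2<\infty$, we get $\Lambda_n=\OO(n^{1/4})$. It follows that $\delta_n=\OO(\ell_n)$, and in turn that $\Lambda_n$ and $R_n$ are $\OO(\log^2n)$.

Next, $\sum_{k\le n}t_k^0=\OO(n\ell_n)$, again by the Hartman--Wintner law. The strong law and Abel summation give $\sum_{k\le n}k^{-1/2}\|\Phi_k\|^3=\OO(\sqrt n)$. So \eqref{t1} shows that $\sum_{k\le n}(t_k-t_k^0)=\OO(n\ell_n)$. Using \eqref{ndelta}, we arrive at
\begin{equation}\label{first}
T_n=\OO(n\ell_n),\qquad n\delta_n=M_n+R_n+\OO(\log\log n),\qquad\delta_{n-1}=w_n+\OO\Big(\frac{\log^2n}n\Big).
\end{equation}

Let $G_n$ be the empirical version of $G$. We have $\nabla G_n(\theta)=-M_n/n$ and $\nabla^2G_n(\theta)=\I_d+\OO(\ell_n)$. Moreover, $\nabla^2G_n$ is Lipschitz with constant $n^{-1}\sum_{k\le n}\|\Phi_k\|^3=\OO(1)$. For large $n$, we thus have $\nabla^2G_n\succeq\I_d/2$ on a ball around $\theta$ whose radius does not depend on $n$. By convexity, $G_n$ then has a unique minimizer $\theta_n^*$, and $\|\theta_n^*-\theta\|\le4\|M_n\|/n$. Expanding the equation $\nabla G_n(\theta_n^*)=0$ gives $\theta_n^*-\theta=M_n/n+\OO(\ell_n^2)$. Consequently,
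\begin{equation}\label{mle}
n(\hth_n-\theta_n^*)=R_n+\OO(\log\log n).
\end{equation}

\subsection{The second-order term}
Let $P_n=\sum_{k=1}^n\xi_kw_k^T$. Summing $k^{-1}(M_kM_k^T-M_{k-1}M_{k-1}^T)$ by parts, we obtain the identity
\begin{equation}\label{parts}
\sum_{k=2}^n\frac k{k-1}w_kw_k^T=P_n+P_n^T+\sum_{k=1}^n\frac{\xi_k\xi_k^T}k-\frac{M_nM_n^T}n .
\end{equation}
The series $\sum(\xi_k\xi_k^T-\I_d)/k$ converges, since it is a martingale bounded in $L^2$. By \eqref{first}, the series $\sum\|w_k\|^2/k$ and $\sum\|\delta_{k-1}\delta_{k-1}^T-w_kw_k^T\|$ converge as well. Therefore
\begin{equation}\label{qsl}
\sum_{k=1}^n\delta_{k-1}\delta_{k-1}^T=\sum_{k=1}^nw_kw_k^T+\OO(1)=\I_d\log n+P_n+P_n^T+\OO(\log\log n).
\end{equation}
As $\sum_{k\le n}\|w_k\|^2=\OO(\log n\log\log n)$, the strong law \eqref{SL} gives $P_n=o(\log n)$. Hence
\begin{equation}\label{qsl2}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\delta_{k-1}\delta_{k-1}^T=\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^nw_kw_k^T=\I_d\qquad\text{a.s.}
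\end{equation}

We apply $\mathcal K$ to \eqref{qsl}. By \eqref{KI}, \eqref{r2} and $\sum\|\delta_k\|^3<\infty$, this gives
\begin{equation}\label{Rdec}
R_n=\gamma\mu\log n+\widetilde R_n-\gamma\sum_{k=1}^nK(\xi_k)w_k+\OO(\log\log n).
\end{equation}
The matrices $A_k=\beta J_k-\gamma K(\xi_k)$ are independent copies of the centered symmetric matrix $A$. Define the martingales
\[
N_n=\sum_{k=1}^nA_kw_k,\qquad N_n'=\widetilde R_n-\beta\sum_{k=1}^nJ_kw_k .
\]
Then \eqref{mle} and \eqref{Rdec} read
\begin{equation}\label{final}
n(\hth_n-\theta_n^*)=\gamma\mu\log n+N_n+N_n'+\OO(\log\log n).
\end{equation}
By \eqref{r1}, the conditional second moment of the $k$-th increment of $N'$ is at most
\[
C\|\delta_{k-1}\|^2\,\omega(\|\delta_{k-1}\|)+C\|\delta_{k-1}-w_k\|^2,\qquad\omega(s)=\E\big[\|\Phi\|^4(1\wedge s\|\Phi\|)^2\big].
\]
Since $\omega(s)\to0$ as $s\to0$, \eqref{first} and \eqref{qsl2} give $\langle N'\rangle_n=o(\log n)$. On the other hand, \eqref{qsl2} gives $\langle N\rangle_n/\log n\to\E[A^2]=\Gamma$. Thus \eqref{res2a} follows from \eqref{SL} and \eqref{final}.

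The Lindeberg condition for $N'$ is a consequence of $\langle N'\rangle_n=o(\log n)$, so $N_n'/\sqrt{\log n}\to0$ in probability. As for $N$, let $\overline w=\sup_k\|w_k\|$, which is almost surely finite, and let $\Psi(y)=\E[\|A\|^2\ind_{\{\|A\|>y\}}]$. The Lindeberg sum at level $\varepsilon$ is at most
\[
\Psi\big(\varepsilon\sqrt{\log n}/\overline w\big)\,\frac1{\log n}\sum_{k=1}^n\|w_k\|^2,
\]
which tends to zero almost surely. Hence $N_n/\sqrt{\log n}\law\mathcal N_d(0,\Gamma)$, and \eqref{res2b} follows.

Finally, \eqref{Jxi} shows that $\E[(v^T\xi_1)A_1]=(\beta-\gamma)K(v)=\alpha K(v)$. If $\theta\neq0$, then $K\ne0$ by \eqref{munonzero} and \eqref{KI}. For $\alpha>0$, the matrix $A$ is therefore not almost surely zero, and $\Gamma\ne0$. \qed

\section{Proof of Theorem \ref{th3}}\label{appC}

We saw that $n\delta_n=M_n+\OO(\log^2n)$, where $M_n$ is a sum of independent and identically distributed centered vectors with covariance $\I_d$. The central limit theorem and the law of the iterated logarithm for $\delta_n$ are thus those of $M_n/n$. The rate for $\overline S_n$ is the bound on $T_n$ in \eqref{first}.

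Next, $G(\hth_k)-G(\theta)=\|\delta_k\|^2/2+\OO(\|\delta_k\|^3)$. Taking the trace in \eqref{qsl}, we find
\[
\mathcal R_n=\sum_{k=1}^n\xi_k^Tw_k+\OO(\log\log n).
\]
By \eqref{qsl2}, the predictable quadratic variation $\sum_{k\le n}\|w_k\|^2$ of this martingale is almost surely equivalent to $d\log n$. The Lindeberg condition is checked as for $N_n$, with $\xi_k^T$ in place of $A_k$. The two assertions on $\mathcal R_n$ follow from \eqref{SL} and the martingale central limit theorem. \qed

\section{Proof of Theorem \ref{th4}}\label{appD}

We keep the notation of Appendix \ref{appB} and assume that $\|\Phi\|\le d_\Phi$. All constants are now deterministic. We write $\|X\|_p=(\E\|X\|^p)^{1/p}$. The notation $X_n=\OL(\epsilon_n)$ means that $\|X_n\|_p=\OO(\epsilon_n)$ for every $p\ge1$. By the Burkholder and Minkowski inequalities, martingale differences $(X_k)$ satisfy, for $p\ge2$,
\begin{equation}\label{burk}
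\Big\|\sum_{k\le n}X_k\Big\|_p^2\le C_p\sum_{k\le n}\|X_k\|_p^2 .
\end{equation}

\subsection{Moment bounds}
For large $n$, let $n_0=\lceil(\log n)^{3/2}\rceil$ and $n_1=\lfloor n^{1/3}\rfloor$.

\begin{lemma}\label{lemloc}
For every $\varepsilon>0$, there are constants $c,C>0$ and, for large $n$, an event $\Omega_n$ of probability at least $1-Ce^{-cn_0}$ on which $\|\delta_k\|\le\varepsilon$ and $\lambda_{\min}(S_k)>\lambda k$ for all $k\ge n_1$.
\end{lemma}
\begin{proof}
We have $\nabla^2G\preceq(d_\Phi^2/4)\I_d$, and both $\|\nabla G\|$ and $\|Z_k\|$ are at most $d_\Phi$. Since $S_k^{-1}-S_{k+1}^{-1}$ is positive semi-definite,
\[
\big|\nabla G(\hth_k)^T(S_k^{-1}-S_{k+1}^{-1})Z_{k+1}\big|\le d_\Phi^2\big(\Tr S_k^{-1}-\Tr S_{k+1}^{-1}\big).
\]
Put $C_0=d_\Phi^2(1+1/(8\beta))$ and $W_k=G(\hth_k)-G(\theta)+C_0\Tr S_k^{-1}\ge0$. Taylor's formula and the inequality in the proof of Lemma \ref{lemdet} give
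\begin{equation}\label{W}
W_{k+1}\le W_k-\nabla G(\hth_k)^TS_k^{-1}\nabla G(\hth_k)+\zeta_{k+1}.
\end{equation}
Here $\zeta_{k+1}=\nabla G(\hth_k)^TS_k^{-1}(\nabla G(\hth_k)-Z_{k+1})$ is a martingale difference, bounded by $2d_\Phi^2\|S_k^{-1}\|$.

Choose $\eta>0$ such that $G(h)-G(\theta)\le4\eta$ implies $\|h-\theta\|\le\varepsilon$. By convexity along the rays issued from $\theta$, we have $\|\nabla G(h)\|\ge\eta/\varepsilon$ whenever $G(h)-G(\theta)\ge\eta$. Let $\Omega_n$ be the event on which, for all $k\ge n_0$,
\[
\lambda_{\min}(S_k)>\lambda k\qquad\text{and}\qquad\Big|\sum_{j=n_0}^k\zeta_{j+1}\ind_{\{\lambda_{\min}(S_j)>\lambda j\}}\Big|\le\eta .
\]
The $j$-th term of this sum is bounded by $C/j$. So Lemma \ref{lemS} and the maximal Azuma--Hoeffding inequality give $\P(\Omega_n^c)\le Ce^{-cn_0}$.

We now work on $\Omega_n$, with $n$ so large that $C_0d/(\lambda n_0)\le\eta$. If $k\ge n_0$ and $W_k>2\eta$, then $G(\hth_k)-G(\theta)>\eta$. As $\lambda_{\max}(S_k)\le Ck$, the quadratic form in \eqref{W} is then at least $c'/k$ for some $c'>0$. Also, $W_{n_0}\le C\sqrt{n_0}$ by Lemma \ref{lemdet}, because $G$ is Lipschitz. If $W_k>2\eta$ held for all $n_0\le k<n_1$, we would get
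\[
0\le W_{n_1}\le C\sqrt{n_0}-c'\log(n_1/n_0)+\eta .
\]
This is impossible for large $n$, since $\sqrt{n_0}=o(\log n)$. Hence $W_j\le2\eta$ for some $j\in[n_0,n_1)$. By \eqref{W}, $W_k\le4\eta$ for every $k\ge j$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lemLp}
We have $\delta_n=\OL(n^{-1/2})$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemloc} with $\varepsilon=\lambda/(4C_1)$, where $C_1$ is the constant in \eqref{r0}. The martingale
\[
X_k=\sum_{j=n_1+1}^k\ind_{\{\|\delta_{j-1}\|\le\varepsilon\}}\big(\xi_j+r_j-\E[r_j\mid\F_{j-1}]\big)
\]
has bounded increments, so $\|X_k\|_p\le C\sqrt k$. On $\Omega_n$ and for $j\ge n_1$, we have $C_1\|\delta_j\|^2\le\|U_j\|/(4j)$. Let $y_k=\|U_k\ind_{\Omega_n}\|_p$ and $z_k=\sum_{j=n_1}^{k-1}y_j/j$. Since $y_{n_1}\le Cn_1$, we deduce from \eqref{U} and \eqref{r0} that, for $k\ge n_1$,
\[
y_k\le C(n_1+\sqrt k)+\frac{z_k}4,\qquad z_{k+1}\le\Big(1+\frac1{4k}\Big)z_k+C\,\frac{n_1+\sqrt k}k .
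\]
Therefore
\[
z_n\le C\sum_{k=n_1}^{n-1}\Big(\frac nk\Big)^{1/4}\frac{n_1+\sqrt k}k\le C\big(n^{1/4}n_1^{3/4}+\sqrt n\big)\le C\sqrt n .
\]
Hence $\|\delta_n\ind_{\Omega_n}\|_p\le y_n/(\lambda n)\le Cn^{-1/2}$. By Lemma \ref{lemdet}, $\|\delta_n\ind_{\Omega_n^c}\|_p\le C\sqrt n\,e^{-cn_0/p}$, which decreases faster than any power of $n$.
\end{proof}

\subsection{The bias}
Combining Lemma \ref{lemLp} with \eqref{t2}, \eqref{r0} and \eqref{burk}, we get
\[
M_n=\OL(\sqrt n),\qquad T_n=\OL(\sqrt n),\qquad\widetilde R_n=\OL(\sqrt{\log n}),\qquad R_n=\OL(\log n).
\]
It follows from \eqref{U} and \eqref{ndelta} that
\begin{equation}\label{Lexp}
n\delta_n=M_n+R_n+\OL(1),\qquad\delta_{n-1}=w_n+\OL\Big(\frac{\log n}n\Big).
\end{equation}
In particular, $\delta_{k-1}\delta_{k-1}^T-\frac k{k-1}w_kw_k^T$ and $\|\delta_k\|^3$ are $\OL(k^{-3/2}\log k)$. In \eqref{parts}, both $M_nM_n^T/n$ and $\sum_{k\le n}(\xi_k\xi_k^T-\I_d)/k$ are $\OL(1)$. Consequently, \eqref{Rdec} holds with the remainder $\OL(1)$. The two martingales in \eqref{Rdec} are centered and $\OL(\sqrt{\log n})$, so
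\begin{equation}\label{ER}
\E R_n=\gamma\mu\log n+\OO(1),\qquad\E[R_nR_n^T]=\gamma^2\mu\mu^T\log^2n+\OO(\log n).
\end{equation}
Taking expectations in \eqref{Lexp} proves \eqref{res4a}.

\subsection{The mean squared error}
By \eqref{Lexp}, $T_n\delta_nU_n^T=n^{-1}T_nM_nM_n^T+\OL(\log n)$. We multiply \eqref{ndelta} by its transpose and use \eqref{U} and \eqref{ER}. This gives
\begin{equation}\label{mse}
n^2\E[\delta_n\delta_n^T]=n\I_d+\gamma^2\mu\mu^T\log^2n+D_n+D_n^T+\OO(\log n),
\end{equation}
where
\[
D_n=\E[R_nM_n^T]-\frac1n\E[T_nM_nM_n^T].
\]
Each of these two terms can be of order $\log^2n$, and we show that their leading parts cancel. We use the centered matrix martingale $Q_n=M_nM_n^T-n\I_d$. It satisfies $Q_n=\OL(n)$ and
\[
Q_n-Q_{n-1}=M_{n-1}\xi_n^T+\xi_nM_{n-1}^T+\xi_n\xi_n^T-\I_d=\OL(\sqrt n).
\]
We also use that the expectation of a product of three coordinates of $M_n$ is $\OO(n)$.

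\medskip\noindent\emph{The term involving $T_n$.} By the martingale property,
\[
\E[T_nM_nM_n^T]=n\,\E T_n+\sum_{k=1}^n\E[t_kQ_k].
\]
The expectation $\E[t_k^0(Q_k-Q_{k-1})]=\E[t_k^0\xi_k\xi_k^T]$ does not depend on $k$, and $t_k-t_k^0=\OL(k^{-1/2})$. Hence $\E[t_k(Q_k-Q_{k-1})]=\OO(1)$. Moreover, \eqref{t2} and \eqref{Lexp} give
\[
\E[t_kQ_{k-1}]=\frac\alpha k\,\E[K(M_{k-1})Q_{k-1}]+\OO(\log k)=\OO(\log k).
\]
Lastly, \eqref{t2} and \eqref{res4a} give $\E t_{k+1}=\alpha\gamma K(\mu)\log(k)/k+\OO(1/k)$. Summing over $k$, we obtain
\begin{equation}\label{termT}
\frac1n\E[T_nM_nM_n^T]=\frac{\alpha\gamma}2K(\mu)\log^2n+\OO(\log n).
\end{equation}

\medskip\noindent\emph{The term involving $R_n$.} We have
\[
\E[R_nM_n^T]=\sum_{k=0}^{n-1}\big(\E[r_{k+1}\xi_{k+1}^T]+\E[r_{k+1}M_k^T]\big).
\]
From \eqref{r1}, \eqref{Jxi} and \eqref{res4a},
\begin{equation}\label{rxi}
\E[r_{k+1}\xi_{k+1}^T]=\beta K(\E\delta_k)+\OO\Big(\frac1k\Big)=\beta\gamma K(\mu)\frac{\log k}k+\OO\Big(\frac1k\Big).
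\end{equation}
By \eqref{r2} and \eqref{Lexp},
\[
\E[r_{k+1}\mid\F_k]=-\frac\gamma{2k^2}\big(K(M_k)M_k+2K(R_k)M_k\big)+\OL(k^{-3/2}).
\]
Since $\E[K(M_k)M_kM_k^T]=\OO(k)$, it follows that
\begin{align*}
\E[r_{k+1}M_k^T]&=-\frac\gamma{k^2}\,\E[K(R_k)M_kM_k^T]+\OO\Big(\frac1k\Big)\\
&=-\frac\gamma kK(\E R_k)-\frac\gamma{k^2}\sum_{j=1}^k\E[K(r_j)Q_j]+\OO\Big(\frac1k\Big).
\end{align*}
By \eqref{r0}, $r_j=\OL(j^{-1/2})$ and $\E[r_j\mid\F_{j-1}]=\OL(1/j)$. Writing $Q_j=(Q_j-Q_{j-1})+Q_{j-1}$, we see that $\E[K(r_j)Q_j]=\OO(1)$. So \eqref{ER} yields
\begin{equation}\label{rM}
\E[r_{k+1}M_k^T]=-\gamma^2K(\mu)\frac{\log k}k+\OO\Big(\frac1k\Big).
\end{equation}
As $\beta\gamma-\gamma^2=\alpha\gamma$, summing \eqref{rxi} and \eqref{rM} gives
\[
\E[R_nM_n^T]=\frac{\alpha\gamma}2K(\mu)\log^2n+\OO(\log n).
\]
Comparing with \eqref{termT}, we find $D_n=\OO(\log n)$. Thus \eqref{mse} is exactly \eqref{res4b}.

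\subsection{The expected excess risk}
The fourth derivatives of $G$ are bounded, so
\[
G(\hth_n)-G(\theta)=\frac12\|\delta_n\|^2+\frac16\delta_n^TK(\delta_n)\delta_n+\OL(n^{-2}).
\]
By \eqref{Lexp}, $\delta_n^TK(\delta_n)\delta_n=n^{-3}M_n^TK(M_n)M_n+\OL(n^{-2}\log n)$, whose expectation is $\OO(n^{-2}\log n)$. Taking the trace in \eqref{res4b} now gives \eqref{res4c}. \qed

\end{document}
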